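# On the Computational Tractability of Shapley Values for Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley additive explanations (SHAP) are computable in polynomial time for weighted automata, and are hard for recurrent networks whose width grows with the input. We study the case in between, where one recurrent network is explained on longer and longer sequences. Fix any recurrent matrix and readout, and take the sequence and its embeddings as input. For tanh networks we prove a complete dichotomy. Either gradients grow at most polynomially, and Baseline, Interventional and Conditional SHAP are computable to $b$ bits in time polynomial in $b$ and the input size, under the distributions known to be tractable for automata. Or gradients can grow exponentially, and all three problems are #P-hard. The tractable networks are exactly those that polynomial-size weighted automata approximate to exponential accuracy. Hardness already holds for a single neuron with all parameters and embeddings fixed, for every rational recurrent weight of modulus above 1. We also classify all ReLU networks, and show that fixed stacks of gated linear recurrences are always tractable.

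**Table 1.** Results of this work. The recurrent weights are fixed, and PTIME means polynomial in the input size and the number of output bits. All hardness results for Interv and Cond hold already under independent distributions.

| Model | Base | Interv (`HMM`) | Cond (`MARKOV`) |
|---|---|---|---|
| `RNN-TANH`, loop gain $\le 1$ | PTIME | PTIME | PTIME |
| `RNN-TANH`, loop gain $>1$ | #P-H | #P-H | #P-H |
| One tanh neuron, $\lvert w\rvert>1$, a suitable fixed vocabulary | #P-H | #P-H | #P-H |
| `RNN-ReLU`, no cycle | PTIME | PTIME | PTIME |
| `RNN-ReLU`, some cycle | #P-H | #P-H | #P-H |
| Gated linear stack, any weights | PTIME | PTIME | PTIME |
| LSTM, an output unit with positive self-weight | #P-H | #P-H | #P-H |

The complexity of SHAP (Lundberg and Lee, 2017) is well understood for trees and tractable circuits (Van den Broeck et al., 2021; Arenas et al., 2023). For sequential models, Marzouk, Bassan, Katz and de la Higuera (2025a) drew a contrast: SHAP is tractable for weighted automata (WAs) and hard for recurrent neural networks (RNNs). One reason for their interest in WAs is that WAs serve as abstractions of neural networks.

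Their hard RNNs have more neurons than input symbols, and a new recurrent matrix is built for each instance. Such reductions do not say whether any given network is hard to explain. Later work suggests that narrow networks might all be easy, since SHAP is tractable for binarized networks of bounded width (Marzouk et al., 2025b). However, a single real-valued neuron can reach exponentially many states.

This paper asks which recurrent networks have tractable SHAP values, and whether weighted automata account for all of them. We answer both questions for every tanh recurrence, with no genericity assumption and with the critical case included.

**Our contributions.**

- *On the positive side,* Section 2 compiles any analytic recurrent cell with polynomially bounded gradients into a polynomial-size WA with exponentially small error. Contraction is not required.
- *On the negative side,* Section 3 proves #P-hardness for every tanh recurrence whose gradients can explode, for one fully fixed neuron, and for every ReLU recurrence with a cycle.
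- Finally, Section 4 shows that stability, approximability by small WAs, and tractability of each SHAP variant are equivalent.

### Key Takeaways

1. **Exploding gradients mark the exact boundary for tanh networks.** The classical obstacle to training them (Bengio et al., 1994) also decides the complexity of explaining them.
2. **Automata account for every tractable case.** If a tanh recurrence has no small accurate WA, then no polynomial-time method computes its SHAP values, unless FP = #P.
3. **Bounded width is not enough.** Width one is already hard.
4. **Architectures differ sharply.** Gated linear stacks are tractable for all weights. ReLU networks and LSTMs can be hard with arbitrarily small recurrent weights.

The main text gives the statements and proof outlines. Complete proofs are in the appendix.

## 1 Background

Vector norms are maximum norms, and matrix norms are the induced ones unless stated otherwise. Constants may depend on the fixed network.

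### 1.1 Model Types

A *vocabulary* is a finite alphabet $\Sigma$ with an embedding $v_\sigma$ for each symbol. A WA $\langle\alpha,\{A_\sigma\},\beta\rangle$ maps a word $x_1\cdots x_n$ to $\alpha^TA_{x_1}\cdots A_{x_n}\beta$. Its size is the dimension of its matrices.

A *core* consists of rational $W\in\mathbb Q^{d\times d}$, $O\in\mathbb Q^d$ and $h_0\in[-1,1]^d$. Given a vocabulary, a tanh core computes

$$h_t=\tanh(Wh_{t-1}+v_{x_t}),\qquad f(x)=O^Th_n .$$

ReLU cores are defined likewise. Sigmoid networks become tanh networks after an affine change of variables.

The *graph* of a core has an edge $j\to i$ when $W_{ij}\neq0$. A neuron with no path to the support of $O$ cannot affect the output. **Throughout, such neurons are deleted.**

**Definition 1 (Loop gain).** Let

$$\Gamma(W)=\sup\,\bigl|(WD_tW\cdots D_1W)_{ii}\bigr|,$$

where the supremum is over neurons $i$, integers $t\ge0$, and diagonal 0/1 matrices $D_1,\dots,D_t$. A tanh core is *stable* if $\Gamma(W)\le1$, and *unstable* otherwise.

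By multilinearity, allowing diagonal entries in $[0,1]$ gives the same supremum. Our algorithm applies to a broader class of models.

**Definition 2 (Analytic cell).** Let $Q=[-1,1]^d$. An analytic cell consists of maps $F_v:Q\to Q$ indexed by the admissible embeddings, a readout $o:Q\to\mathbb R$, and a rational initial state $h_0\in Q$, such that:

1. for some constants $r,M>0$, every $F_v$ and $o$ extend holomorphically to the complex $r$-neighborhood of $Q$ and are bounded there by $M$;
2. their Taylor coefficients at rational points are computable in time polynomial in the order, the number of bits requested, and the sizes of the point and of $v$.

The *gradient bound* $G(n)\ge1$ is the supremum of $\|\partial(F_{v_t}\circ\cdots\circ F_{v_1})(h)\|$ over $0\le t\le n$, $h\in Q$, and all admissible embeddings.

A tanh core is an analytic cell with all rational embeddings admissible, because $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$.

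A *gated linear stack* has a fixed vocabulary and layers $\ell=1,\dots,L$, updated by

$$h^\ell\leftarrow g^\ell\odot h^\ell+(1-g^\ell)\odot c^\ell .$$

The entries of $g^\ell$ lie in $[0,1]$ and those of $c^\ell$ in $[-1,1]$. Both depend only on the current symbol and the lower layers. They are given by fixed formulas in rational constants, arithmetic, $\exp$ and $\log$, with no singularity on $Q$. After rescaling, the recurrences of minGRU (Feng et al., 2024) and Mamba (Gu and Dao, 2023) have this form. These stacks are analytic cells.

### 1.2 Distributions

We use independent distributions (`IND`), Markov chains with positive probabilities (`MARKOV`), and hidden Markov models (`HMM`). Their parameters are rational, may depend on the position, and are part of the input.

### 1.3 Shapley Values

For a game $V$ on $[n]$, the Shapley value of player $i$ is

$$\phi_i(V)=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(V(S\cup\{i\})-V(S)\bigr).$$

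Baseline, Interventional and Conditional SHAP use, respectively,

$$V(S)=f(x_S;x^{\rm ref}_{\bar S}),\qquad V(S)=\mathbb E_{z\sim P}f(x_S;z_{\bar S}),\qquad V(S)=\mathbb E_{z\sim P}[f(z)\mid z_S=x_S].$$

In a baseline game, positions where $x$ and $x^{\rm ref}$ agree are null players. We omit them, which changes no other value.

**SHAP as a computational problem.** The core or cell is fixed. The input is a vocabulary with rational embeddings (unless the vocabulary is also fixed), a word $x$, a position, a baseline or distribution, and an integer $b\ge1$ in unary. The output is a rational number within $2^{-b}$ of the SHAP value.

The values are generally irrational, and this is the standard meaning of computing a real number in polynomial time (Ko, 1991). Monte Carlo estimation takes time exponential in $b$. The *three SHAP problems* are Baseline SHAP, Interventional SHAP under `HMM`, and Conditional SHAP under `MARKOV`.

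**Fact 1** (Marzouk et al., 2025a, Theorem 1; Marzouk and de la Higuera, 2024, Theorem 3.1). *For WAs, the three SHAP problems can be solved exactly in time polynomial in the sizes of the WA, the alphabet, the word and the distribution.*

## 2 Positive Complexity Results

### 2.1 From recurrent cells to WAs

**Theorem 1.** *Fix an analytic cell of width $d$. Given a vocabulary and integers $n$, $b$ and $G\ge G(n)$, one can construct a rational WA of size*

$$O\bigl((nG)^{2d}\,b^{d+1}\bigr)$$

*that is within $2^{-b}$ of the network on every word of length at most $n$. The running time is polynomial in this size and in the size of the vocabulary.*

Rounding the state to a polynomial-size grid gives a small automaton, but only inverse-polynomial accuracy. We restore all the rounding errors at once, multiplied by a common complex parameter $\tau$. Then $\tau=0$ gives the rounded run and $\tau=1$ gives the true run. The output is bounded and holomorphic for $|\tau|\le2$, so its Taylor series in $\tau$ converges geometrically at 1. A WA computes any partial sum of this series exactly (Appendix C).

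### 2.2 Tractability for stable networks

**Lemma 1.** *A stable tanh core has $G(n)=O(n^{d-1})$. An unstable one has $G(n)=2^{\Omega(n)}$. A gated linear stack with $L$ layers has $G(n)=O(n^{L-1})$.*

Thus stability means that the joint spectral radius of the matrices $DW$ is at most 1. It holds when $\|W\|_2\le1$, and in particular for orthogonal $W$. It fails when $W$ has spectral radius above 1. For normal matrices, the spectral radius therefore decides it. In general it does not: the nilpotent matrix $\left(\begin{smallmatrix}2&-2\\2&-2\end{smallmatrix}\right)$ is unstable.

**Theorem 2.** *For every stable tanh core and every gated linear stack, the three SHAP problems are solvable in polynomial time.*

*Proof.* By Lemma 1 and Theorem 1, we can build in polynomial time a WA within $2^{-b-1}$ of $f$. Each coalition value is an average of values of $f$. Replacing $f$ by the WA therefore changes a Shapley value by at most $2^{-b}$. Apply Fact 1. ∎

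## 3 Negative Complexity Results

All our reductions start from counting perfect matchings in bipartite graphs, which is #P-hard (Valiant, 1979). We may assume that no vertex is isolated and, by adding one, that some edge forms a component by itself. Suppose there are $N$ edges and vertices $0,\dots,2m-1$. Put

$$a_{\{u,u'\}}=(N+1)^u+(N+1)^{u'},\qquad T=\sum_u(N+1)^u,\qquad a(X)=\sum_{k\in X}a_k .$$

No carries occur, so the *solutions* of $a(X)=T$ are exactly the perfect matchings. They all have size $m$ and contain a known edge. The weights are distinct and positive, and $T\le\sum_k a_k$.

**Lemma 2.** *Fix a network and a polynomial-time computable real $c\ne0$. Suppose that from $(a,T,b)$ one can build, in polynomial time, a constant number of baseline games on common players, a fixed linear combination of which is uniformly within $2^{-b}$ of $c\,\mathbf 1_{\mathcal S}$. Suppose that $\mathcal S$ has one coalition per solution, and that these coalitions have a known common size and contain a known player. Then the three SHAP problems are #P-hard, even under* `IND`.

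### 3.1 When tanh networks are hard

**Theorem 3.** *For every unstable tanh core, the three SHAP problems are #P-hard.*

Exploding gradients alone do not imply this. On the unit circle, the recurrence $h\leftarrow e^{iv}h^2$ doubles perturbations at every step. Yet its final state is a product of one factor per position, so the SHAP values of $\operatorname{Re}h_n$ are tractable. A reduction must control what happens to a perturbation after it becomes large. We do so with the following object.

**Definition 3 (Switch).** A switch consists of a $C^2$ map $\Psi:\mathbb R^2\to\mathbb R$, a point $s_0$, and a readout $o:\mathbb R\to\mathbb R$, such that:

1. $\Psi(s_0,0)=s_0$, $\partial_u\Psi(s_0,0)=1$, and $\lambda:=\partial_s\Psi(s_0,0)>1$;
2. there are constants $o_+\ne o_-$ and $r,C>0$ such that, if $2^{-b}\le\pm(s-s_0)\le r$, then after any $k\ge Cb$ iterations of $\Psi(\cdot,0)$ from $s$, the readout is within $2^{-b}$ of $o_\pm$.

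A network *realizes* the switch if it has states $H(s)$ and three words with the following effects, where embedding coordinates may be $\pm\infty$:

- the first word leads from the initial state to $H(s_0)$;
- the second, called a *round*, maps $H(s)$ to $H(\Psi(s,u))$ when $u$ is added to one designated embedding coordinate;
- the third, read from $H(s)$, produces the output $o(s)$.

The numbers $s_0,\lambda,o_\pm$ and all finite coordinates must be polynomial-time computable.

**Lemma 3.** *Suppose a tanh core or an LSTM realizes a switch. Given positive integers $a_1,\dots,a_N,T,b$, one can build in polynomial time two baseline games on $[N]$ whose difference is uniformly within $2^{-b}$ of $(o_+-o_-)\mathbf 1[a(S)=T]$. The embeddings are finite and rational, the players occur in order, and the words have length $O(N+b+\log(T+\sum_k a_k))$.*

**Proposition 1.** *Every unstable tanh core realizes a switch.*

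To prove this, we route an amplifying loop through one neuron, which gives a scalar return map. We damp the loop until the largest slope of that map is just above 1, and operate near that slope. The map is then forced to be monotone between two attracting fixed points (Appendix D). Theorem 3 follows from Proposition 1 and Lemmas 2 and 3.

The method also applies to LSTMs. These compute

$$c_t=\mathsf f_t\odot c_{t-1}+\mathsf i_t\odot\tanh(Wh_{t-1}+v_{x_t}),\qquad h_t=\mathsf o_t\odot\tanh c_t,$$

and output $O^Th_n$. Each gate is the sigmoid of a fixed linear function of $h_{t-1}$ plus its own embedding of $x_t$.

**Corollary 1.** *Fix an LSTM with rational weights and a unit $j$ satisfying $O_j\neq0$ and $W_{jj}>0$. With the embeddings as input, its three SHAP problems are #P-hard.*

### 3.2 When a single fixed neuron is hard

The proof of Theorem 3 writes the instance into the embeddings. The next result fixes those as well.

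**Theorem 4.** *For every rational $w$ with $|w|>1$, there is a fixed finite vocabulary, whose embeddings are explicit real constants, for which the three SHAP problems of the network*

$$h_0=0,\qquad h_t=\tanh(wh_{t-1}+v_{x_t}),\qquad f(x)=h_n$$

*are #P-hard.*

For $|w|\le1$, Theorem 2 gives a polynomial-time algorithm, so the threshold is sharp.

The difficulty is that changing a symbol now moves the state by a constant amount, whereas the reduction needs exponentially fine additions. We use two short words that fix 0 and have the same slope there, but opposite curvature. The subset sum accumulates in a higher Taylor coefficient of the composed map. Starting from a tiny state makes this coefficient readable (Appendix E).

### 3.3 When ReLU networks are hard

We allow either the output $O^Th_n$ or the classifier $\mathbf 1[O^Th_n\ge0]$ studied by Marzouk et al. (2025a). For the classifier we assume that $O$ has a negative entry, since otherwise it is constant.

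**Theorem 5.** *Fix a ReLU core. If its graph is acyclic, the three SHAP problems are solvable in polynomial time. Otherwise they are #P-hard.*

The kink of ReLU is sharp at every scale, so no amplification is needed (Appendix F).

## 4 Generalized Complexity Relations

**Theorem 6 (Dichotomy).** *For a tanh core, the following are equivalent:*

1. *The core is stable.*
2. *$G(n)$ is polynomially bounded.*
3. *For every vocabulary and all $n,b$, some WA of size $\mathrm{poly}(n,b,|\Sigma|)$ is within $2^{-b}$ of the network on all words of length at most $n$.*

*If these conditions hold, the three SHAP problems are solvable in polynomial time. Otherwise all three are #P-hard.*

*Proof.* Given Lemma 1 and Theorems 1–3, it remains to show that condition 3 fails for an unstable core.

Apply Lemma 3 to the $2N$ weights $1,2,\dots,2^{N-1},1,2,\dots,2^{N-1}$, with $T=2^N-1$ and $b=2N$. The words have length $O(N)$, so they use $O(N)$ symbols. View each of the two games as a matrix. Its rows are the subsets of the first $N$ players, and its columns are the subsets of the others.

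If a WA of size $s$ approximates the network within $2^{-b}$, each matrix is entrywise within $2^{-b}$ of a matrix of rank at most $s$. Hence a matrix of rank at most $2s$ is entrywise within $3\cdot4^{-N}$ of $(o_+-o_-)$ times a $2^N\times2^N$ permutation matrix. For large $N$, every such matrix is invertible. Therefore $s\ge2^{N-1}$. ∎

The equivalence of conditions 1–3 uses no complexity assumption.

## Conclusion

For a fixed tanh recurrence, the loop gain decides the complexity of all three SHAP problems. At or below 1, the network compiles into a small weighted automaton and inherits its algorithms. Above 1, no small accurate automaton exists and the problems are #P-hard. The main question left open is the classification of networks with a prescribed vocabulary.

---

# Appendix

## A Limitations and Future Work

The exponent in Theorem 2 grows with the width, so the algorithm is not practical for wide networks. Polynomial dependence on the width is impossible unless FP = #P. Indeed, a chain of $n$ neurons with edge weights 2 has loop gain 0, and it simulates $n$ steps of the hard neuron with $w=2$.

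Our lower bounds concern exponentially small errors. For bounded outputs, sampling achieves inverse-polynomial additive error on both sides of the dichotomy.

Theorem 3 lets the embeddings vary freely. Theorem 4 fixes them, but it treats width one and uses exact identities between real constants. We do not classify arbitrary fixed vocabularies, and Corollary 1 is only a sufficient condition for LSTMs.

## B Extended Related Work

**Hardness.** Subset-sum reductions for Shapley values, with all solutions of equal size, go back to Deng and Papadimitriou (1994). Van den Broeck et al. (2021) use number partitioning for logistic regression. These reductions choose a new model for each instance, as do those for RNNs by Marzouk et al. (2025a) and Marzari and Marchesini (2026).

The universal network of Siegelmann and Sontag (1995) shows that a specially designed piecewise-linear recurrence can simulate any computation. Theorem 3 instead concerns every unstable tanh core. The excursions in Appendix E are related to the use of rescaling to encode binary numbers in Baumslag–Solitar groups (Myasnikov et al., 2015). Classifying each fixed model follows the dichotomies of database theory (Dalvi and Suciu, 2012; Livshits et al., 2021).

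**Algorithms.** Okudono et al. (2020) extract WAs from RNNs by regression, and Lacroce et al. (2021) prove guarantees for one-letter alphabets. Boetius et al. (2026) compute certified bounds on SHAP values of neural networks, without a polynomial time bound. Miller and Hardt (2019) truncate the memory of strictly contractive RNNs. That approach gives $|\Sigma|^{O(b)}$ states and does not cover the critical case.

Theorem 1 draws on two classical ideas: Carleman linearization and local Taylor models (Berz and Makino, 1998). Polynomial growth of matrix products at joint spectral radius 1 is also classical (Jungers, 2009). We give a direct proof in terms of the loop gain.

## C Proofs of the Positive Results

### Proof of Theorem 1

By Cauchy's estimates there is a constant $C_2\ge1$ such that

$$\|F_v(h+e)-F_v(h)-\partial F_v(h)e\|\le C_2\|e\|^2$$

for all admissible $v$, all $h\in Q$, and all complex $e$ with $\|e\|\le r/2$. Choose a rational $\gamma=\Theta((nG)^{-2})$ with

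$$C_2(4nG\gamma)^2\le\gamma,\qquad 4nG\gamma\le r/2. \tag{1}$$

Let $Z\subset Q$ be a rational grid of mesh at most $\gamma$, together with the point $h_0$. Then $|Z|=O((nG)^{2d})$. Write $F_\sigma$ for $F_{v_\sigma}$. For each $z\in Z$ and $\sigma\in\Sigma$, compute $z^\sigma\in Z$ such that the rounding error $\rho(z,\sigma)=F_\sigma(z)-z^\sigma$ has norm at most $\gamma$.

**Interpolating between the two runs.** Fix a word of length $\ell\le n$. Put $z_0=h_0$, $z_t=z_{t-1}^{x_t}$ and $\rho_t=\rho(z_{t-1},x_t)$. For complex $|\tau|\le2$, define

$$h_0(\tau)=h_0,\qquad h_t(\tau)=F_{x_t}(h_{t-1}(\tau))+(\tau-1)\rho_t .$$

Then $h_t(0)=z_t$, while $h_t(1)$ is the true state.

We show by induction that $\Delta_t=h_t(\tau)-h_t(1)$ is well defined and has norm at most $4nG\gamma$. Let $J_t$ be the Jacobian of step $t$ along the true run. Then

$$\Delta_t=J_t\Delta_{t-1}+\epsilon_t,\qquad \|\epsilon_t\|\le3\gamma+C_2\|\Delta_{t-1}\|^2\le4\gamma,$$

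by (1) and the induction hypothesis. Hence $\Delta_t=\sum_{s\le t}J_t\cdots J_{s+1}\epsilon_s$. Each product of Jacobians has norm at most $G$, which completes the induction.

So $y(\tau)=o(h_\ell(\tau))=\sum_jy_j\tau^j$ is holomorphic and bounded by $M$ for $|\tau|\le2$. Cauchy's estimates give $|y_j|\le M2^{-j}$. For a suitable $k=b+O(1)$,

$$\Bigl|f(x)-\sum_{j\le k}y_j\Bigr|\le M2^{-k}\le2^{-b-1}. \tag{2}$$

**The automaton.** The offset $e_t=h_t(\tau)-z_t$ satisfies $e_0=0$ and

$$e_t=\tau\rho_t+F_{x_t}(z_{t-1}+e_{t-1})-F_{x_t}(z_{t-1}). \tag{3}$$

Let $\mathcal P$ be the algebra of real power series in $\tau$ and a vector $e$ of $d$ variables, modulo terms of total degree above $k$. Its dimension is $\binom{k+d+1}{d+1}$. Define

$$S_{z,\sigma}:\ p(\tau,e)\longmapsto p\bigl(\tau,\ \tau\rho(z,\sigma)+F_\sigma(z+e)-F_\sigma(z)\bigr).$$

The substituted series have no constant term. So $S_{z,\sigma}$ is a well-defined linear map on $\mathcal P$, and truncation commutes with composition of these maps.

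The WA has one copy of $\mathcal P$, in the monomial basis, for each $z\in Z$.

- The matrix $A_\sigma$ has the block $S_{z,\sigma}$ in position $(z,z^\sigma)$, and zero blocks elsewhere.
- Block $z$ of the final vector is the Taylor polynomial of $o(z+e)$.
- The initial vector is supported on block $h_0$, where it evaluates a polynomial at $(\tau,e)=(1,0)$.

By (3), applying $S_{z_0,x_1}\cdots S_{z_{\ell-1},x_\ell}$ to $o(z_\ell+e)$ and setting $e=0$ gives $y(\tau)$ modulo $\tau^{k+1}$. The WA therefore outputs exactly the sum in (2). Its size $s$ is as claimed.

By Cauchy's estimates, all entries have modulus $2^{O(k)}$. Rounding them to $O(n(k+\log s))$ bits changes each output by at most $2^{-b-1}$. Power series arithmetic in $d+1$ variables computes the rounded entries in polynomial time. ∎

### Proof of Lemma 1

The Jacobian of $t$ steps of a tanh core is $D_tW\cdots D_1W$, where the $D_s$ are diagonal with entries in $(0,1]$. Suitable embeddings approximate any prescribed sequence of diagonal matrices with entries in $[0,1]$.

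*Stable cores.* Let $\Pi$ be a product of the form $WD\cdots DW$, and let $i\neq j$ lie in one strongly connected component. Fix a path from $i$ to $j$, and let $\pi\ne0$ be the product of its edge weights. Inserting coordinate projections along this path shows that $\pi\Pi_{ij}$ is a diagonal entry of another product of the same form. Hence $|\Pi_{ij}|\le1/|\pi|$. Also $|\Pi_{ii}|\le1$. So entries within a component are bounded by a constant.

Expand a general entry of the Jacobian as a sum over walks. A walk changes component at most $d-1$ times. Group the walks by the times and edges of these changes, which gives at most $(1+td^2)^{d-1}$ groups. The sum over one group factors into at most $d$ entries within components, at most $d-1$ entries of $W$, and numbers in $[0,1]$. It is therefore bounded by a constant.

*Unstable cores.* Take a product with $|\Pi_{ii}|>1$. Repeating it $k$ times, with the projection onto coordinate $i$ between repetitions, gives an entry of modulus $|\Pi_{ii}|^k$.

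*Gated linear stacks.* Each one-step Jacobian is block lower triangular. Its diagonal blocks have norm at most 1, and its other blocks are bounded. In the expansion of a product of $t$ such matrices, each term uses at most $L-1$ off-diagonal blocks. There are $O(t^{L-1})$ terms, each of bounded norm. ∎

## D Hardness of Unstable Networks

### Proof of Lemma 2

Suppose there are $p$ players, and every member of $\mathcal S$ has size $k$ and contains $i$. Then

$$\phi_i(\mathbf 1_{\mathcal S})=\frac{|\mathcal S|}{k\binom pk}.$$

The denominator is at most $4^p$. By linearity, Baseline SHAP values with $b=2p+O(1)$ bits determine the integer $|\mathcal S|$.

For the other variants, draw position $t$ independently, as $x^{\rm ref}_t$ with probability $1-\delta$ and uniformly otherwise. This distribution belongs to `IND`, `MARKOV` and `HMM`. Its interventional and conditional games coincide, and they are within $2n\delta\max|f|$ of the baseline game. For all our networks, $\log(1+\max|f|)$ is polynomial in the input size. So a $\delta$ with polynomially many bits suffices. ∎

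### Proof of Lemma 3

Let $A=T+1+\sum_ka_k$, let $T'\in\{T-\frac12,T+\frac12\}$, and let $\eta>0$ be small. Start at $H(s_0)$. In round $k\le N$, the word $x$ uses $u=\eta a_k\lambda^{k-N-1}$ and the baseline uses $u=0$. In round $N+1$, both use $u=-\eta T'$.

For a coalition $S$, the linearization of $\Psi$ at $(s_0,0)$ ends at $s_0+\eta(a(S)-T')$. We compare this with the true run. All inputs have modulus at most $\eta A$, and $\Psi$ is Lipschitz near $(s_0,0)$. So the state stays within $C^N\eta A$ of $s_0$, provided this number is small. Each round makes an error quadratic in this bound, which later rounds magnify by at most $\lambda^N$. After enlarging the constant $C$, the final state $s$ satisfies

$$|s-s_0-\eta(a(S)-T')|\le C^NA^2\eta^2 .$$

Take $\eta=C_1^{-N}A^{-2}$ for a large constant $C_1$. Since $|a(S)-T'|\ge\frac12$, the number $s-s_0$ has the sign of $a(S)-T'$, and its modulus lies in $[\eta/4,r]$.

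Append $O(b+\log(1/\eta))$ rounds with $u=0$, followed by the readout word. The output is within $2^{-b-2}$ of $o_+$ when $a(S)>T'$, and of $o_-$ otherwise. Subtracting the games for the two values of $T'$ gives the required indicator, with error at most $2^{-b-1}$.

Finally, replace each infinite coordinate by $\pm B$, and round the finite ones to $B$ bits. On words of length $n$, all states have norm $O(n)$. Each step is $O(n)$-Lipschitz and is perturbed by $O(n2^{-B})$. Hence a polynomial $B$ changes each output by at most $2^{-b-2}$. ∎

### Proof of Proposition 1

An embedding coordinate equal to $+\infty$ *clamps* its neuron to 1. Choose a product with $|(WD_tW\cdots D_1W)_{ii}|>1$. By repeating it twice, with the projection onto coordinate $i$ in between, we may assume that $t\ge1$ and that this entry is positive.

**A scalar return map.** Let $H(s)$ have $i$-th coordinate $\tanh s$ and all other coordinates 1. A round has $t+1$ steps.

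- At step $k\le t$, clamp the neurons outside the support of $D_k$, and give the others finite embeddings. Let $\theta$ collect all these finite values.
- At the last step, clamp every neuron except $i$, and give $i$ the embedding $u_0+u$.

The round maps $H(s)$ to $H(R_\theta(s)+u_0+u)$, where $R_\theta(s)$ is the recurrent input to $i$ at the last step.

The function $R_\theta$ is real-analytic and bounded by $\omega=\|W\|$. Its derivative tends to 0 as $|s|\to\infty$. All derivatives of $\tanh$ are bounded, which has two consequences. First, $|R_\theta''|\le M_2$ for a constant $M_2$ independent of $\theta$. Second, $\Lambda(\theta)=\sup_sR'_\theta(s)$ is continuous in $\theta$.

**Tuning the slope.** Choose $\theta$ so that, starting from $s=0$, every unclamped pre-activation in the first $t$ steps is 0. Then

$$R_\theta'(0)=(WD_tW\cdots D_1W)_{ii}>1.$$

If the embeddings of the first step now tend to $+\infty$, then $\Lambda(\theta)$ tends to 0. By continuity, there is a rational $\theta$ with

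$$1<\Lambda(\theta)<1+\delta,\qquad \delta=\frac1{64\,\omega M_2}.$$

Fix it, write $R=R_\theta$, and choose $s^*$ with $R'(s^*)>1$.

The set $\{s:R'(s)=1\}$ is finite, because $R'$ is analytic and tends to 0 at infinity. We can therefore choose a rational $u_0$ close to $s^*-R(s^*)$ such that $p(s)=R(s)+u_0-s$ has only simple zeros, including a zero $s_0$ with $p'(s_0)>0$.

Since $R$ is bounded, $p$ has further zeros on both sides of $s_0$. Let $s_-<s_0<s_+$ be the nearest ones. All zeros lie in $[u_0-\omega,u_0+\omega]$, and $p'\le\delta$. Consequently,

$$0\le p\le2\omega\delta\ \text{ on }[s_0,s_+],\qquad -2\omega\delta\le p\le0\ \text{ on }[s_-,s_0]. \tag{4}$$

**Monotonicity.** Suppose $p'(s_1)\le-\frac12$ for some $s_1\in[s_-,s_+]$. Consider the interval of length $1/(4M_2)$ that starts at $s_1$ and extends towards $s_0$. On it, $p'\le-\frac14$. It cannot contain $s_0$, so it lies in one of the two intervals in (4). Along it, $p$ changes by at least $1/(16M_2)=4\omega\delta$. This contradicts (4).

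Thus $R+u_0$ is increasing on $[s_-,s_+]$. Its only fixed points there are $s_-,s_0,s_+$, and

$$R'(s_0)>1,\qquad \tfrac12<R'(s_\pm)<1 .$$

Consider an orbit in this interval that starts at distance at least $2^{-b}$ from $s_0$. It leaves a fixed neighborhood of $s_0$ within $O(b)$ steps. It then moves monotonically into a fixed neighborhood of $s_+$ or $s_-$, according to its side, within $O(1)$ steps. From there it converges geometrically.

Put $\Psi(s,u)=R(s)+u_0+u$. The three fixed points are simple zeros of a polynomial-time computable analytic function, so they are polynomial-time computable.

**Start and readout.** One step, with every neuron except $i$ clamped, leads from $h_0$ to $H(s_0)$. For the readout, follow a path from $i$ to the support of $O$. At each step, give the current neuron of the path the embedding 0 and clamp all others. The output $o(s)$ is a composition of copies of $\tanh$ and nonconstant affine maps. It is Lipschitz and strictly monotone, so $o_\pm=o(s_\pm)$ are distinct. ∎

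### Proof of Corollary 1

Infinite embeddings set the gates to 0 or 1. One step with all gates 0 resets the state to zero. Afterwards, hold the gates of unit $j$ at 1 and all other gates at 0. With $w=W_{jj}$, the cell value $s$ of unit $j$ evolves by

$$\Psi(s,u)=s+\tanh(w\tanh s+u),\qquad o(s)=O_j\tanh s .$$

Take $s_0=0$, so that $\lambda=1+w$. When $u=0$, the sign of $s$ is preserved. By concavity, $|s|$ increases at each step by at least $\tanh(w\tanh1)\min(|s|,1)$. This is a switch with $o_\pm=\pm O_j$. Apply Lemmas 2 and 3. ∎

## E Hardness of a Single Fixed Neuron

We prove Theorem 4. Our vocabulary is closed under negation, so the substitution $h_t\mapsto(-1)^th_t$ reduces the case $w<-1$ to $w>1$. Assume $w>1$, and write $f_v(h)=\tanh(wh+v)$.

**The vocabulary.** Choose an integer $j\ge1$ so large that $\xi=\operatorname{arcosh}(w^{1+j/2})$ exceeds $w$. Put $\zeta=w\tanh\xi$ and $\Lambda=w^j$. Choose a rational $\kappa\in(0,1)$ with

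$$\lambda:=w\operatorname{sech}^2((1+2w)\kappa)>1.$$

The embeddings are $\pm\xi$, $\pm\zeta$, and $k\kappa$ for integers $|k|\le w+1$.

**Blocks.** Define three *blocks*:

$$E=f_0^{\circ j},\qquad P_+=f_{-\zeta}\circ f_{\xi},\qquad P_-=f_{\zeta}\circ f_{-\xi}.$$

All three fix 0. Their slopes there are $E'(0)=\Lambda$ and $P_\pm'(0)=w^2\operatorname{sech}^2\xi=1/\Lambda$. For a block $B$, expand

$$\frac{B'(0)}{B(h)}=\frac1h+q_B+\alpha_Bh+\beta_Bh^2+O(h^3). \tag{5}$$

The map $E$ is odd, and $P_-(h)=-P_+(-h)$. So the coefficients $(q_B,\alpha_B,\beta_B)$ have the form $(0,\alpha_E,0)$ for $E$ and $(\pm q,\alpha_P,\pm\beta)$ for $P_\pm$.

We have $q=-P_+''(0)/(2P_+'(0))\neq0$, since $P_+''(0)=w^3\tanh''(\xi)$. Also, $-6\alpha_B$ is the Schwarzian derivative of $B$ at 0. Each $f_v$ has Schwarzian derivative $-2w^2$, and negativity is preserved by composition. Hence $\alpha_E,\alpha_P>0$.

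**Composing blocks.** Apply blocks $B_1,\dots,B_L$ in this order, and suppose their slopes have product 1. Let $\Phi$ be the composite, and let $\mu_t$ be the product of the slopes before block $t$. We claim that, for a constant $C$ and all $0<\eta\le2^{-CL}$,

$$\frac1{\Phi(\eta)}=\frac1\eta+U_0+U_1\eta+U_2\eta^2+O(2^{CL}\eta^3), \tag{6}$$

where

$$U_0=\sum_tq_t\mu_t,\qquad U_1=\sum_t\alpha_t\mu_t^2,\qquad U_2=\sum_t(\beta_t\mu_t^3-q_t\mu_tY_t),\qquad Y_t=\sum_{t'>t}\alpha_{t'}\mu_{t'}^2 .$$

To see this, let $h$ be the state before block $t$, and put $U=\mu_t/h$. By (5), the block replaces $U$ by

$$U+q_t\mu_t+\alpha_t\mu_t^2/U+\beta_t\mu_t^3/U^2+O(U^{-3}).$$

If $U=1/\eta+A+O(\eta)$, then $1/U=\eta-A\eta^2+O(\eta^3)$. Summing over $t$ gives the three coefficients.

For the remainder, note that each block is holomorphic on a fixed complex disc around 0, where $|B(h)/h|$ lies between two positive constants. So $\eta/\Phi(\eta)$ is holomorphic and bounded by $2^{O(L)}$ on a disc of radius $2^{-O(L)}$. Cauchy's estimates give (6).

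The useful feature of (6) is that $\mu_t$, $Y_t$ and $U_1$ do not depend on the signs of the blocks $P_\pm$, while $U_0$ and $U_2$ are linear in those signs.

**Encoding the weights.** Take a matching instance and order its weights as $a_1>\cdots>a_N>0$.

An *excursion* of height $r$ consists of $r$ copies of $E$ followed by $r$ copies of $P_+$. It has slope 1. When entered with $\mu=1$, its contribution to $\sum\alpha_t\mu_t^2$ is

$$\varrho_r=(\alpha_E+\Lambda^2\alpha_P)(1+\Lambda^2+\cdots+\Lambda^{2r-2}).$$

These numbers grow geometrically, with bounded consecutive ratios. Greedy subtraction therefore writes any $y\ge0$, up to an error of at most $C_1=2\varrho_1$, as a sum of $O(\log(2+y))$ of them. Each has height $O(\log(2+y))$.

We use $N$ stages. Stage $k$ consists of a *free block* $P_\pm$, then $E$, then some excursions. Every free block is thus entered with $\mu=1$. Let $Y^{(k)}$ be the value of $Y_t$ at the $k$-th free block.

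Choose an integer $K=8C_1N+O(1)$, with a sufficiently large additive constant. Select the excursions of stages $N,N-1,\dots,1$ in turn, so that

$$|Y^{(k)}-Ka_k|\le C_1 .$$

The amount to be added at each stage is nonnegative, because the weights are decreasing positive integers. The total number $L$ of blocks is polynomial in the instance size, and $KT\le2^{O(L)}$.

Let $X$ be the set of free blocks with sign $+$, and let $\Phi_X$ be the resulting composite. With bars denoting the values for $X=\emptyset$,

$$U_0=\bar U_0+2q|X|,\qquad U_2=\bar U_2+2\beta|X|-2q\sum_{k\in X}Y^{(k)}. \tag{7}$$

**Isolating the solutions.** Before stage 1, read the symbol $\xi$ and then $C_3L$ copies of $P_+$, for a large constant $C_3$. On $[0,1]$ we have $c_0h\le P_+(h)\le h/\Lambda$ for some $c_0>0$, the upper bound following from concavity. So this prefix produces a state $\eta=2^{-\Theta(L)}$, and the constant in the exponent can be made as large as we wish.

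Recall that all solutions have size $m$. Put

$$U^*=\frac1\eta+\bar U_0+2qm+U_1\eta+(\bar U_2+2\beta m-2qKT)\eta^2,\qquad \Delta=|q|K\eta^2 .$$

If $|X|=m$, then (6) and (7) give

$$\Bigl|\frac1{\Phi_X(\eta)}-U^*+2qK\eta^2\,(a(X)-T)\Bigr|\le2|q|C_1N\eta^2+O(2^{CL}\eta^3)\le\frac\Delta2 .$$

If $|X|\ne m$, the change in $U_0$ dominates, and $|1/\Phi_X(\eta)-U^*|\ge|q|\ge2\Delta$. Hence $1/\Phi_X(\eta)$ is within $\Delta/2$ of $U^*$ when $X$ is a solution, and at least $3\Delta/2$ away otherwise.

Set $\theta_\pm=1/(U^*\mp\Delta)$. Both thresholds and all states $\Phi_X(\eta)$ lie in $[\eta/2,2\eta]$. Therefore $\Phi_X(\eta)\in(\theta_-,\theta_+)$ exactly when $X$ is a solution. Moreover, every $\Phi_X(\eta)$ is at distance at least $\Delta\eta^2/8$ from both thresholds.

**The players.** Let $x$ and $x^{\rm ref}$ agree outside the free blocks. In each free block, let $x$ read $(\xi,\zeta)$ and let $x^{\rm ref}$ read $(-\xi,-\zeta)$. This gives $2N$ players.

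A coalition containing only the first position of a free block applies $P_+$ there. One containing only the second applies $P_-$. Call the block *invalid* if the coalition contains both positions or neither.

Since $\xi>w$, an invalid block sends every state in $[-1,1]$ to a state of modulus at least $\tanh\zeta$. After the last invalid block, all remaining blocks fix 0 and have derivative bounded below by a positive constant on $[-1,1]$. So the state after stage $N$ has modulus at least $2^{-O(L)}$, with a constant independent of $C_3$. For large $C_3$, this exceeds $4\eta$.

Let $\mathcal S$ consist of the coalitions that have no invalid block and whose set $X$ is a solution. We have shown that the state after stage $N$ lies in $(\theta_-,\theta_+)$ exactly for the coalitions in $\mathcal S$. For every coalition, its distance from both thresholds is at least $2^{-O(L)}$.

**Reading a threshold.** Fix $\theta\in\{\theta_-,\theta_+\}$, and put $z=\theta\in[-\kappa,\kappa]$. Repeatedly choose an integer $k$ with $|wz+k\kappa|\le\kappa$, append the symbol $k\kappa$ to both words, and replace $z$ by $f_{k\kappa}(z)$. Then $|k|\le w+1$, and $z$ stays in $[-\kappa,\kappa]$.

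If a state $h$ satisfies $h-z\ge e$ with $0<e\le2\kappa$, monotonicity gives

$$f_{k\kappa}(h)-f_{k\kappa}(z)\ge f_{k\kappa}(z+e)-f_{k\kappa}(z)\ge\lambda e .$$

The symmetric bound holds below $z$. After $O(L)$ steps, each coalition whose state was above $\theta$ has state at least $\kappa$. Every other coalition has state at most $-\kappa$.

Finally, append $O(b)$ symbols with embedding 0. The outputs are then within $2^{-b-1}$ of $h^*$ or $-h^*$, respectively, where $h^*$ is the positive fixed point of $f_0$.

The two games, for $\theta_-$ and $\theta_+$, thus differ by $2h^*\mathbf 1_{\mathcal S}$ up to an error of $2^{-b}$. All choices in the construction have slack, so polynomially many bits of the real numbers involved suffice to make them. Every member of $\mathcal S$ has size $N$ and contains the first position of the block of the known edge. Lemma 2 completes the proof. ∎

## F The ReLU Dichotomy

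We prove Theorem 5. If the graph is acyclic, the output on a word of length at least $d$ depends only on its last $d$ symbols. A WA with $O(|\Sigma|^d)$ states therefore computes the network exactly, and Fact 1 applies.

Suppose there is a cycle. By going around it and then to the output, we obtain a walk $j_1\to\cdots\to j_n$ with $N<n=O(N)$ and $O_{j_n}\ne0$. For the classifier, choose $j_n$ with $O_{j_n}<0$ whenever $j_{n-1}$ has such a successor.

At time $t$, give every neuron other than $j_t$ an embedding negative enough to set it to 0. For $t<n$, give $j_t$ an offset large enough to keep it positive under every coalition. Numbers with polynomially many bits suffice.

The final pre-activation $y$ of $j_n$ is then an affine function of the embeddings along the walk. The coefficient of the $k$-th embedding is

$$\pi_k=\prod_{t>k}W_{j_tj_{t-1}}\neq0 .$$

For $k\le N$, let $x$ exceed the baseline by $a_k/\pi_k$ in this coordinate. By adjusting the last embedding, we obtain $y=a(S)-T+e$ for any chosen $e\in\{-1,0,1\}$.

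For the linear readout, the output is $O_{j_n}\operatorname{ReLU}(y)$. On integers,

$$\operatorname{ReLU}(y+1)-2\operatorname{ReLU}(y)+\operatorname{ReLU}(y-1)=\mathbf 1[y=0].$$

For the classifier with $O_{j_n}<0$, the output is $\mathbf 1[y\le0]$. If instead $O_{j_n}>0$, take $l$ with $O_l<0$. By the choice of $j_n$, neuron $l$ receives no edge from $j_{n-1}$. So at the last step we can set it to the constant $O_{j_n}/|O_l|$, and the output becomes $\mathbf 1[y\ge1]$.

In every case, a fixed combination of at most three baseline games is a nonzero multiple of $\mathbf 1[a(S)=T]$. Lemma 2 applies. ∎
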